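\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{rst}{Reverse Shannon Theorem}
\newtheorem*{ptest}{Product Test}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Sh}{\trianglerighteq_S}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textsc{step #1:}}\;}

\title{Lossless simulation of positive channels\\ characterized by the Shannon-order}
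\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With shared randomness, i.e.\ in the convexified Shannon-order, one channel simulates another at a rate equal to the capacity of the first divided by the mutual information of the second. We determine when this rate can be reached without shared randomness, for an arbitrary finite channel and any finite target channel with positive entries and i.i.d.\ input. The rate is reached with vanishing error if and only if it is reached without error at a finite block length, so that two tensor powers are comparable in the Shannon-order. This is in turn equivalent to the solvability of a finite linear system built from single channel uses, and is decidable for rational data. The same holds for indecomposable targets with zero entries, provided that the first channel has positive entries.
\end{abstract}

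\section{Introduction}

Channels can be ranked by the amount of information they carry, or by whether one of them can be built from the other. We ask when these two comparisons agree for long blocks. A channel with finite input alphabet $\cA$ and finite output alphabet $\cB$ is a column stochastic matrix $C$ with entries $C(b|a)$. We call it positive if all its entries are positive. Its $n$-fold independent use is $C^{\otimes n}$.

\begin{definition}[Shannon-order, \citealp{shannon}]
We write $C\Sh\bar C$, and call $\bar C$ a Shannon-garbling of $C$, if
\[
\bar C=M\cdot C\cdot N
\]
for stochastic matrices $M,N$ of fitting sizes. Convex combinations of Shannon-garblings are called convexified Shannon-garblings.
\end{definition}

Here $N$ is an encoder and $M$ is a decoder. Convexification lets them share randomness. \citet{ls} characterize the convexified order by optimal decision making, see also \citet{nasser}. They point out that their separation argument does not apply to the Shannon-order itself. For long blocks, the gap in our understanding of the two orders is even wider.

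Throughout, $C$ has capacity $c>0$. The target $\bar C$ has alphabets $\cX,\cY$ and comes with an input distribution $\pi$ of full support. For any channel $S$ with input alphabet $\cX$, let $I(S)$ be its mutual information under $\pi$. We assume $I(\bar C)>0$. Logarithms are natural, and $\|\cdot\|$ is the total variation distance.

\begin{definition}[Simulation rate, cf.\ \citealp{hybga}]\label{def:rate}
A rate $R$ is achievable if there is a sequence of Shannon-garblings $W=M\cdot C^{\otimes n}\cdot N$ from $\cX^m$ to $\cY^m$ with $n\to\infty$, $m/n\to R$, and
\[
\sum_{x\in\cX^m}\pi^{\otimes m}(x)\,\bigl\|W(\cdot|x)-\bar C^{\otimes m}(\cdot|x)\bigr\|\to0.
\]
The supremum of achievable rates is $R_S(C,\bar C)$. With convexified Shannon-garblings we obtain $R_{cS}(C,\bar C)$.
\end{definition}

The convexified rate is known. It follows by combining channel coding with the results of \citet{bsst} and \citet{cuff}.

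\begin{rst}
$R_{cS}(C,\bar C)=c/I(\bar C)$.
\end{rst}

\begin{definition}[Lossless simulation]
We say that $C$ simulates $\bar C$ losslessly if $R_S(C,\bar C)=c/I(\bar C)$.
\end{definition}

Lossless simulation thus means that the Reverse Shannon Theorem holds for the given pair without shared randomness. For noiseless $C$ this is understood. Then $R_S$ is $c$ divided by the common information of \citet{wyner}, see \citet{cuff}. For noisy $C$, the noise of $C$ can be recycled as noise of $\bar C$, and the difficulty is to control all the ways in which a long code might do so. \citet{hybga} give achievability and infeasibility results, with tight answers in special cases. \citet{ovk} give inner bounds, and solve the cases where one of the two channels is deterministic. To our knowledge, no characterization of lossless simulation between general noisy channels has been published.

This paper gives one whenever $\bar C$ is positive, and also whenever $C$ is positive and $\bar C$ is indecomposable. In Section 2 we describe a finite construction, which splits uses of $\bar C$ into independent pieces and packs the pieces into uses of $C$. The main result is Theorem~\ref{th:main} in Section 3. It says that, under either assumption, lossless simulation is possible only if this construction succeeds. In particular,
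\begin{equation}\label{eq:main}
R_S(C,\bar C)=\frac{c}{I(\bar C)}
\quad\Leftrightarrow\quad
C^{\otimes k}\Sh\bar C^{\otimes \ell}\ \text{ for some $k,\ell\ge1$ with }\ \frac{\ell}{k}=\frac{c}{I(\bar C)}.
\end{equation}
Section 4 draws consequences under the same assumptions. Lossless simulation is decidable for rational data. If $C$ has linearly independent columns and $c=I(\bar C)$, it is equivalent to the single-use relation $C\Sh\bar C$.

The closest results in spirit concern secure non-interactive simulation, where approximate reductions between sources are turned into exact ones by Fourier analysis \citep{kmn,bmnp}. There the resource is an i.i.d.\ pair, and security is required in total variation. Here the channel input is produced by an arbitrary code, and information is preserved only up to $o(n)$. Our proof borrows the idea of exchanging coordinates between two samples from the product test of \citet{hm}. The rounding step in Lemma~\ref{lem:rule} is a variant of the theorem of \citet{fkn}.

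\section{Splittings and packings}

Deleting zero rows of $\bar C$ and merging proportional rows can be undone by a garbling. It changes neither side of \eqref{eq:main}. Hence, we assume from now on that $\bar C$ has no zero rows and no two proportional rows. We call $\bar C$ indecomposable if the bipartite graph joining $x$ and $y$ whenever $\bar C(y|x)>0$ is connected.

\begin{assumption}\label{as}
Either $\bar C$ is positive, or $C$ is positive and $\bar C$ is indecomposable.
\end{assumption}

Some assumption is needed.

\begin{example}[Failure for a decomposable target]\label{ex:dec}
Let $C$ be positive and let $\bar C$ be a noiseless bit with uniform input. By the channel coding theorem, $C$ simulates $\bar C$ losslessly. But all columns of a Shannon-garbling of $C^{\otimes k}$ have the same support, so the right-hand side of \eqref{eq:main} fails. \qed
\end{example}

\begin{definition}[Splitting]
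A splitting of $\bar C$ is an identification of $\cY$ with a product $\cZ_1\times\dots\times\cZ_r$, where $r\ge1$ and all factors have at least two elements, under which every column of $\bar C$ and also the output distribution $\bar C\pi$ are product distributions. The marginal channels $S_1,\dots,S_r$ from $\cX$ to the factors are called pieces. Pieces which differ by a relabeling of outputs are identified.
\end{definition}

The choice $r=1$ is always possible. Every splitting satisfies
\begin{equation}\label{eq:split}
I(S_1)+\dots+I(S_r)=I(\bar C).
\end{equation}

\begin{definition}[Packing]
A packing of $C$ is a list of pieces $S_1,\dots,S_t$, possibly repeated and possibly from different splittings, such that $S_1\otimes\dots\otimes S_t=M\cdot C\cdot N$ for stochastic $0$--$1$ matrices $M,N$, and
\begin{equation}\label{eq:pack}
I(S_1)+\dots+I(S_t)=c.
\end{equation}
\end{definition}

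There are finitely many splittings, and hence finitely many pieces. There are also finitely many packings, because $2^t\le|\cB|$. We say that a collection of splittings and a collection of packings, with repetitions allowed, \emph{match} if every piece occurs equally often in both.

\begin{proposition}[Sufficiency of matching]\label{prop:suff}
If $\ell\ge1$ splittings match $k\ge1$ packings, then $C^{\otimes k}\Sh\bar C^{\otimes\ell}$ and $k\,c=\ell\, I(\bar C)$.
\end{proposition}

\begin{proof}
Assign each piece of each splitting to its own slot, of the same kind, in the packings. Given $x\in\cX^\ell$, feed $x_i$ into all slots assigned to the $i$-th splitting, and realize each packing by one use of $C$. Given $x$, the outputs of all slots are independent. Reassembling them according to the splittings yields $\bar C^{\otimes\ell}(\cdot|x)$. Summing \eqref{eq:split} and \eqref{eq:pack} gives the second claim.
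\end{proof}

Exact garblings which lose no information have the following form.

\begin{lemma}\label{lem:exact}
Let $W$ have distinct columns and let $\bar W=M\cdot W\cdot N$. Let $X\to A\to B\to Y$ be the corresponding Markov chain, where $X$ has full support. Suppose that $I(X;Y)$ equals the capacity of $W$. Then $A$ achieves this capacity, $A=\varphi(X)$ for a map $\varphi$, and
\[
\frac{W(b|\varphi(x))}{\Pb(B=b)}=\frac{\bar W(y|x)}{\Pb(Y=y)}
\quad\text{for all $x$, whenever }\Pb(B=b,Y=y)>0.
\]
\end{lemma}

\begin{proof}
We have equality in $I(X;Y)\le I(X;B)\le I(A;B)$. Hence, $I(A;B|X)=0$ and $I(X;B|Y)=0$. By the first identity, all letters which are possible for a given $x$ have the same column. By the second, the posteriors of $X$ given $B$ and given $Y$ agree almost surely.
\end{proof}

\begin{example}[Failure of a single use]\label{ex:two}
Let $S$ and $T$ be ternary symmetric channels with diagonal entries $s\in(\frac13,1)$ and $t\in(0,\frac13)$, chosen to have equal capacity. Put
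\[
C=\bigl(\,S\otimes S\ \ \ T\otimes T\,\bigr)\in\R^{9\times18},\qquad \bar C=S\otimes T,
\]
with uniform $\pi$. All columns of both channels have the same entropy. Hence, $c=I(\bar C)$, and the capacity-achieving output distribution is uniform. Two copies of the splitting $(S,T)$ match the packings $(S,S)$ and $(T,T)$, where each piece reads its own coordinate of the input. Thus $C^{\otimes2}\Sh\bar C^{\otimes2}$.

However, $C\Sh\bar C$ fails. Otherwise, by Lemma~\ref{lem:exact}, every column of $\bar C$ would be a permutation of a column of $C$. But the largest entry occurs twice in a column of $\bar C$, and once or four times in a column of $C$. \qed
\end{example}

Matching has a dual description by utilities. Given a real utility $u(S)$ for each piece, let the utility of a splitting or a packing be the sum over its pieces.

\begin{definition}[Piecewise usefulness]
We say that $C$ is piecewise more useful than $\bar C$ if a packing exists and for all utilities $u$ it holds:
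\[
\max_{\text{packings }p}\frac{u(p)}{c}\ \ge\ \min_{\text{splittings }s}\frac{u(s)}{I(\bar C)}.
\]
\end{definition}

\section{Lossless simulation and Shannon-order}

In Lemmas~\ref{lem:info}--\ref{lem:tilt} we assume that $C$ simulates $\bar C$ losslessly. By a diagonal argument, we may fix a sequence as in Definition~\ref{def:rate} with $m/n\to c/I(\bar C)$. Limits refer to this sequence. Constants, and the finite sets called ``fixed'' below, depend only on $C,\bar C,\pi$.

The plan is to freeze one typical codeword. Two independent transmissions of it show that the decoder is local. Two independent guesses of the codeword then show that the encoder can be taken local as well.

Each simulation defines a Markov chain $X\to A\to B\to Y$ with $X\sim\pi^{\otimes m}$, where $A\in\cA^n$ and $B\in\cB^n$. The index $i$ ranges over $1,\dots,m$, and $j$ over $1,\dots,n$. Put $\Omega=(X,A)$. We adjoin two further samples:
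\begin{itemize}
\item $(B',Y')$ is a second, conditionally independent run of channel and decoder from the same $\Omega$;
\item $\Omega'=(X',A')$ is drawn from the posterior $P_{\Omega|B}$, independently of all else given $B$.
\end{itemize}
The law of $(\Omega,\Omega',B,Y)$ is symmetric in $\Omega,\Omega'$. The single-letter counterparts are an input $\xi\sim\pi$, two conditionally independent outputs $\eta,\eta'$ of $\bar C$, and a posterior sample $\xi'$ given $\eta$. We write $p(\cdot|y)$ and $p(\cdot|y,y')$ for the posteriors of $\xi$, the latter being arbitrary for impossible pairs. For possibly random distributions, $P_i\approx Q_i$ means $\sum_i\E\|P_i-Q_i\|=o(n)$.

We use Shearer's inequality for the relative entropy $D$ \citep[see][]{mt}. If $\nu$ is a product distribution and each coordinate lies in at most $d$ of the sets $Q_1,\dots,Q_s$, then the marginals satisfy
\begin{equation}\label{eq:shearer}
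\sum_{t=1}^s D(\mu_{Q_t}\|\nu_{Q_t})\le d\cdot D(\mu\|\nu).
\end{equation}

\begin{lemma}[Posteriors]\label{lem:info}
It holds:
\begin{gather}
P_{Y_i|\Omega}\approx\bar C(\cdot|X_i),\qquad P_{X_i|B}\approx p(\cdot|Y_i),\qquad P_{X_iY_iX_i'}\approx P_{\xi\eta\xi'},\label{eq:one}\\
P_{X_i|B,B'}\approx p(\cdot|Y_i,Y_i'),\label{eq:two}\\
I(B;\Omega'|\Omega)\le m\,I(\eta;\xi'|\xi)+o(n).\label{eq:cmi}
\end{gather}
If $\bar C$ is positive, then also
\begin{equation}\label{eq:div}
\E\,D\bigl(P_{Y|\Omega}\,\big\|\,\bar C^{\otimes m}(\cdot|X)\bigr)=o(n),\qquad
\E\,D\Bigl(P_{X|B}\,\Big\|\,\bigotimes_i p(\cdot|Y_i)\Bigr)=o(n).
\end{equation}
\end{lemma}

\begin{proof}
Since the error vanishes, $P_{X_iY_i}\approx P_{\xi\eta}$. By continuity of entropy, $H(Y)=mH(\eta)+o(n)$ and $I(X;Y)=mI(\bar C)+o(n)=nc+o(n)$. The quantities $I(\Omega;Y)$, $I(X;B)$ and $I(\Omega;B)$ all lie between $I(X;Y)$ and $nc$. Hence,
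\begin{equation}\label{eq:ent}
H(Y|\Omega)=mH(\eta|\xi)+o(n),\qquad H(X|B)=mH(\xi|\eta)+o(n).
\end{equation}
For positive $\bar C$, the functions $\log\bar C(y|x)$ and $\log p(x|y)$ are bounded, so \eqref{eq:ent} gives \eqref{eq:div}. In general,
\[
\sum_iI(Y_i;\Omega|X_i)\le\sum_iH(Y_i|X_i)-H(Y|\Omega)=o(n),
\]
and likewise $\sum_iI(X_i;B|Y_i)=o(n)$. Pinsker's inequality yields the first two relations in \eqref{eq:one}. The second implies the third, and the first implies $P_{X_iY_iY_i'}\approx P_{\xi\eta\eta'}$. Therefore,
\[
I(B;B')\ge I(Y;Y')\ge2H(Y)-\sum_iH(Y_i,Y_i')=mI(\eta;\eta')+o(n),
\]
and so
\[
I(X;B,B')\le I(\Omega;B,B')=2I(\Omega;B)-I(B;B')\le mI(\xi;\eta,\eta')+o(n).
\]
It follows that
\[
\sum_iI(X_i;B,B'|Y_i,Y_i')\le\sum_iH(X_i|Y_i,Y_i')-H(X|B,B')\le o(n),
\]
which gives \eqref{eq:two}. Finally, the $X_i$ are independent, so $I(\Omega;\Omega')\ge\sum_iI(X_i;X_i')=mI(\xi;\xi')+o(n)$. Inserting this into $I(B;\Omega'|\Omega)=I(B;\Omega')-I(\Omega;\Omega')$ proves \eqref{eq:cmi}.
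\end{proof}

Call a function of $(b,b')$ \emph{swap-invariant} if it does not change when $b_j$ and $b_j'$ are exchanged, for any single $j$. The posterior $P_{X_i|B=b,B'=b'}$ is swap-invariant for every encoder, since the likelihood $\prod_jC(b_j|a_j)C(b_j'|a_j)$ is. When we condition on $\Omega$ below, the posteriors $P_{X_i|B}$ and $P_{X_i|B,B'}$ are kept as the same functions of $B$ and $B'$.

We first reduce the second case of Assumption~\ref{as} to the first. We need the following consequence of Theorem 1 of \citet{hm}.

\begin{ptest}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $e$ be a function with $\|e\|_2=1$ on a finite product of finite probability spaces. If $e(b)e(b')$ is within $L^2$-distance $\delta$ of a swap-invariant function, then $e$ is within $L^2$-distance $\varepsilon$ of a function of the form $\prod_jh_j(b_j)$.
\end{ptest}

\begin{lemma}[No zeros]\label{lem:zeros}
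If $C$ is positive and $\bar C$ is indecomposable, then $\bar C$ is positive.
\end{lemma}

\begin{proof}
Suppose not. By indecomposability, two columns of $\bar C$ have supports which intersect but differ. So there are $x,x'$ such that the support $\cY'$ of column $x'$ has probability $\mu\in(0,1)$ under column $x$.

For each simulation choose $i$ and a value of $\Omega$ with $X_i=x$, such that the expected errors in \eqref{eq:two} and in the first two relations of \eqref{eq:one}, conditional on this value, tend to zero. We work under this conditioning, so $B$ has independent coordinates. Let $2\theta$ be the least nonzero value among all $p(x'|y)$ and $p(x'|y,y')$. Put
\[
r(b)=P_{X_i|B=b}(x'),\qquad e(b)=\mathbf 1\{r(b)>\theta\}.
\]
With probability tending to one, $e(B)=\mathbf 1\{Y_i\in\cY'\}$, and $e(B)e(B')$ equals the swap-invariant function $\mathbf 1\{P_{X_i|B,B'}(x')>\theta\}$. Hence, $\E e\to\mu$, and the Product Test gives functions $h=\lambda\prod_jh_j(b_j)$ with $\|e-h\|_2\to0$. Taking absolute values and normalizing, we may assume $h_j\ge0$, $\E h_j=1$ and $\lambda\to\mu$. Let $s_j^2$ be the variance of $h_j$. Since $\lambda^2\prod_j(1+s_j^2)=\E h^2\to\mu$, the sums $\sum_js_j^2$ are bounded.

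As $C$ is positive, changing one coordinate of $b$ changes $r(b)$ by at most a constant factor $\Lambda$. Let $\E_j$ average over the $j$-th coordinate. Then
\[
\max_j\|e-\E_je\|_2^2\le\Pb\bigl(\theta/\Lambda<r(B)\le\theta\bigr)\to0.
\]
Since $\lambda s_j\le\|h-\E_jh\|_2$, we get $\max_js_j\to0$. The probabilities of the values of $B_j$ are bounded below, so $\max_j\|h_j-1\|_\infty\to0$. Thus the mean and the variance of $\log h_j$ are $O(s_j^2)$, and $\log h$ is bounded in $L^2$. This contradicts $\|e-h\|_2\to0$, because $\Pb(e=0)\to1-\mu>0$.
\end{proof}

In Lemmas~\ref{lem:rule}--\ref{lem:tilt}, let $\bar C$ be positive. Put $L=|\cY|$. Let $V\subset\R^{\cX}$ be the space of vectors with coordinate sum zero, and write $z[x]$ for the coordinates of $z\in V$. Let $v(y)$ be the orthogonal projection of $(\log\bar C(y|x))_x$ onto $V$. The map $v$ is injective, because no two rows are proportional. Given $\Omega$, let $\cB_j$ be the support of $C(\cdot|A_j)$.

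\begin{definition}[Local rule]
Given $\Omega$, a local rule is a map $g:\prod_j\cB_j\to\cY$ of the form
\[
v(g(b))=f_0+\sum_{j\in J}f_j(b_j),
\]
where $|J|<L$, $f_0\in V$, and each $f_j:\cB_j\to V$ is nonconstant with mean zero under $C(\cdot|A_j)$.
\end{definition}

The rule $g$ determines $J$ and the $f_j$. Up to the position of $J$, local rules range over a fixed finite set.

\begin{lemma}[Locality of the decoder]\label{lem:rule}
There are local rules $g_1,\dots,g_m$, depending on $\Omega$, with
\[
\sum_i\Pb\bigl(Y_i\ne g_i(B)\bigr)=o(n).
\]
\end{lemma}

\begin{proof}
The posterior $p(\cdot|y,y')$ determines $v(y)+v(y')$. Round $P_{X_i|B,B'}$ to the nearest of these finitely many posteriors. By \eqref{eq:two}, this gives uniformly bounded swap-invariant functions $h_i$ with
\[
\sum_i\Pb\bigl(v(Y_i)+v(Y_i')\ne h_i(B,B')\bigr)=o(n).
\]
Take any sequence of choices of a simulation, an index $i$ and a value of $\Omega$, along which the conditional probability of this failure tends to zero. We show that, along a subsequence, $Y_i$ agrees with a local rule with conditional probability tending to one. It follows that a small failure probability uniformly implies a small error of the best local rule. Markov's inequality then proves the lemma.

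\step{1} \emph{Additivity.}
Work conditionally on $\Omega$. Put $f(b)=\E[v(Y_i)|B=b]$, and let $f=\sum_Tf_T$ be its orthogonal Hoeffding decomposition. Here $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. We have
\[
2\|v(Y_i)-f(B)\|_2^2+\|f(B)+f(B')-h_i(B,B')\|_2^2=\|v(Y_i)+v(Y_i')-h_i(B,B')\|_2^2\to0.
\]
The projection onto swap-invariant functions is the average over all sets of swaps. For $T\neq\emptyset$, swapping produces $2^{|T|}$ versions of $f_T(B)$, one of which is $f_T(B')$. All versions of all components are mutually orthogonal. So the squared distance of $f(B)+f(B')$ from the swap-invariant functions equals
\[
\sum_{T\ne\emptyset}\bigl(2-2^{2-|T|}\bigr)\|f_T\|_2^2\ \ge\ \sum_{|T|\ge2}\|f_T\|_2^2.
\]
Writing $f_0=f_\emptyset$ and $f_j=f_{\{j\}}$, we conclude that $v(Y_i)-f_0-\sum_jf_j(B_j)\to0$ in $L^2$.

\step{2} \emph{Rounding.}
Order the coordinates so that $\|f_1\|_2\ge\|f_2\|_2\ge\dots$, and put $\Delta=\sum_{j>L}f_j(B_j)$. Pass to a subsequence along which $A_1,\dots,A_L$ are constant, the $f_j$ converge to limits $f_j^*$ for $0\le j\le L$, the covariance matrix of $\Delta$ converges, and $\Delta$ converges in law to some $\Delta^*$. The sum of independent terms
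\[
f_0^*+f_1^*(B_1)+\dots+f_L^*(B_L)+\Delta^*
\]
is supported on the $L$ points of $v(\cY)$. A sum of $L$ independent nonconstant vectors takes at least $L+1$ values. Hence, $f_L^*=0$. As the nonzero entries of $C$ are bounded below, $\max_{j>L}\|f_j\|_\infty\to0$. By Lindeberg's theorem, $\Delta^*$ is Gaussian with the limiting covariance matrix. Its support is finite, so this matrix vanishes and $\Delta\to0$ in $L^2$. Thus $f_0^*+\sum_{j<L}f_j^*$ takes values in $v(\cY)$. It defines a local rule which agrees with $Y_i$ with probability tending to one.
\end{proof}

Denote the data of $g_i$ by $J_i$, $f_{i0}$ and $f_{ij}$, and put $Z_{ij}=f_{ij}(B_j)$.

\begin{lemma}[Exact independence]\label{lem:ind}
There is a set $G\subseteq\{1,\dots,m\}$, depending on $\Omega$, with $\E(m-|G|)=o(n)$, such that conditionally on $\Omega$:
\begin{itemize}
\item[(1)] $g_i(B)$ has law $\bar C(\cdot|X_i)$ for every $i\in G$;
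\item[(2)] the variables $Z_{ij}$ with $i\in G$, $j\in J_i$ are mutually independent;
\item[(3)] each set $K_j=\{i\in G: j\in J_i\}$ has fewer than $|\cB|$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\Omega$. Call a set $Q$ of at most $|\cB|$ indices bad if the law of $(g_i(B))_{i\in Q}$ differs from $\bigotimes_{i\in Q}\bar C(\cdot|X_i)$. These laws range over a fixed finite set, so their distance is then at least a constant $\gamma>0$. Take a maximal family of disjoint bad sets, say $s\le m$ of them. Pinsker's inequality, Cauchy--Schwarz and \eqref{eq:shearer} give
\[
\gamma s\le\sum_i\Pb\bigl(Y_i\ne g_i(B)\,\big|\,\Omega\bigr)+\sqrt{m\,D\bigl(P_{Y|\Omega}\,\big\|\,\bar C^{\otimes m}(\cdot|X)\bigr)}.
\]
By Lemma~\ref{lem:rule} and \eqref{eq:div}, $\E s=o(n)$. Let $G$ be the complement of the union of this family. It contains no bad set, which proves (1).

Let $Q\subseteq G$ with $|Q|\le|\cB|$, and put $Z_{ij}=0$ for $j\notin J_i$. For each $i\in Q$, the values of the $Z_{ij}$ generate a free abelian group of finite rank. After choosing bases, the probability generating function of $(Z_{ij})_{i\in Q}$ is a real Laurent polynomial $F_j$, with one group of variables $t_i$ for each $i\in Q$. The $B_j$ are independent, and so are the sums $\sum_jZ_{ij}=v(g_i(B))-f_{i0}$ for $i\in Q$. Hence,
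\[
\prod_jF_j=\prod_{i\in Q}\Phi_i(t_i)
\]
for Laurent polynomials $\Phi_i$. The ring of Laurent polynomials has unique factorization, and its units are multiples of monomials. Therefore every $F_j$ is itself a product of Laurent polynomials in the separate groups $t_i$. This means that the $Z_{ij}$, $i\in Q$, are independent for every $j$.

There cannot be $|\cB|$ independent nonconstant functions of $B_j$, since $2^{|\cB|}>|\cB|$. This proves (3). Taking $Q=K_j$ and using the independence of the $B_j$ gives (2).
\end{proof}

So far we have described the decoder near one codeword. We now find codewords for other inputs which suit the same rules. For $x'\in\cX^{K_j}$ define a distribution on $\cB_j$ by
\begin{equation}\label{eq:tilt}
\tau_j(\beta|x')\ \propto\ C(\beta|A_j)\cdot\exp\sum_{i\in K_j}\Bigl(f_{ij}(\beta)[x_i']-f_{ij}(\beta)[X_i]\Bigr),
\end{equation}
and extend it by zero to $\cB$. Call $j$ \emph{defective} if, for some $x'$, the distribution $\tau_j(\cdot|x')$ is not a column of $C$. This property depends only on $\Omega$.

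\begin{lemma}[Locality of the encoder]\label{lem:tilt}
The expected number of defective indices is $o(n)$.
\end{lemma}

\begin{proof}
Objects built from $\Omega'$ instead of $\Omega$ carry a prime. We reset $J_i=\emptyset$ for $i\notin G$, and $J_i'=\emptyset$ for $i\notin G'$.

\step{1} \emph{Two descriptions of the law $\rho$ of $B$ given $(\Omega,\Omega')$.}
Let $\kappa(x'|x)=\Pb(\xi'=x'|\xi=x)$, and put
\[
\sigma(b)=C^{\otimes n}(b|A)\cdot\prod_{i\in G}\frac{p(X_i'|g_i(b))}{\kappa(X_i'|X_i)},\qquad b\in\prod_j\cB_j.
\]
By Lemma~\ref{lem:ind}, this is a probability distribution. We have
\[
\E\,D(\rho\|\sigma)=I(B;\Omega'|\Omega)-\E\sum_{i\in G}\log\frac{p(X_i'|g_i(B))}{\kappa(X_i'|X_i)}.
\]
The logarithms are bounded. By Lemmas~\ref{lem:rule} and~\ref{lem:ind}, replacing $g_i(B)$ by $Y_i$ and summing over all $i$ costs $o(n)$. By \eqref{eq:one}, the last expectation is then $mI(\eta;\xi'|\xi)+o(n)$. So \eqref{eq:cmi} gives $\E D(\rho\|\sigma)=o(n)$. Exchanging $\Omega$ and $\Omega'$ yields a second distribution $\sigma'$ with $\E D(\rho\|\sigma')=o(n)$.

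\step{2} \emph{Comparison at a single coordinate.}
Given $(\Omega,\Omega')$, join two distinct coordinates if both lie in $J_i\cup J_i'$ for some $i$. The degrees of this graph are less than $d=4L|\cB|$. Let $\partial j$ be the set of neighbors of $j$, and let $B^{j,\beta}$ be $B$ with its $j$-th coordinate replaced by $\beta$. Under $\sigma$, the conditional law of coordinate $j$, given that the others agree with $B$, is
\[
\sigma_j(\beta)\ \propto\ C(\beta|A_j)\cdot\prod_{i\in K_j}p\bigl(X_i'\,\big|\,g_i(B^{j,\beta})\bigr),\qquad\beta\in\cB_j.
\]
It depends on $B$ only through $B_{\partial j}$. Let $\rho_j$ be the conditional law of $B_j$ given $B_{\partial j}$ under $\rho$.

Let $\Sigma$ be a set of pairwise nonadjacent coordinates. Under $\sigma$ they are conditionally independent given the rest. The chain rule, \eqref{eq:shearer} and convexity of $D$ give
\[
D(\rho\|\sigma)\ \ge\ \sum_{j\in\Sigma}\E_\rho D\bigl(\rho_{B_j|B_{\Sigma^c}}\,\big\|\,\sigma_j\bigr)\ \ge\ \sum_{j\in\Sigma}\E_\rho D(\rho_j\|\sigma_j).
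\]
The coordinates can be covered by $d$ such sets. Hence, $\sum_j\E D(\rho_j\|\sigma_j)=o(n)$, and likewise for $\sigma_j'$.

From now on, let $j$ be uniformly random and independent of all else. The distributions $\sigma_j,\sigma_j'$ range over a fixed finite set, and both approach $\rho_j$ in probability. So there is a constant $\gamma'>0$ such that, with probability tending to one,
\begin{equation}\label{eq:site}
\sigma_j=\sigma_j',\qquad\cB_j=\cB_j',\qquad\rho_j(\beta)\ge\gamma'\ \text{ for all }\beta\in\cB_j.
\end{equation}

\step{3} \emph{Agreement of the rules.}
Consider the event that every $i\in K_j\cup K_j'$ lies in $G\cap G'$ and satisfies $g_i(B)=g_i'(B)$. Both rules approximate $Y_i$, so the expected number of offending $i$ is $o(n)$. Each of them affects fewer than $2L$ coordinates. Hence, the probability of the event tends to one.

Given $(\Omega,\Omega',j,B_{\partial j})$, the event depends only on $B_j$. If \eqref{eq:site} holds and the event fails for some value $\beta\in\cB_j$, then it fails with conditional probability at least $\gamma'$. So, with probability tending to one, $K_j\cup K_j'\subseteq G\cap G'$ and
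\[
g_i(B^{j,\beta})=g_i'(B^{j,\beta})\qquad\text{for all }i\in K_j\cup K_j',\ \beta\in\cB_j.
\]
In the equation $\sigma_j=\sigma_j'$ we may extend both products to $K_j\cup K_j'$, as the additional factors do not depend on $\beta$. Solving for $C(\beta|A_j')$ gives
\[
C(\beta|A_j')\ \propto\ C(\beta|A_j)\cdot\prod_{i\in K_j}\frac{p\bigl(X_i'\,\big|\,g_i(B^{j,\beta})\bigr)}{p\bigl(X_i\,\big|\,g_i(B^{j,\beta})\bigr)}\ \propto\ \tau_j\bigl(\beta\,\big|\,X'_{K_j}\bigr).
\]
The last relation holds because $\log\frac{p(x'|y)}{p(x|y)}=v(y)[x']-v(y)[x]+\log\frac{\pi(x')}{\pi(x)}$. Thus $\tau_j(\cdot|X'_{K_j})$ is a column of $C$ with probability tending to one.

\step{4} \emph{All inputs occur.}
Given $(\Omega,B,Y)$, the word $X'$ has law $P_{X|B}$, and the sets $K_j$ are determined. Every $i$ lies in fewer than $L$ of them. By \eqref{eq:shearer} and \eqref{eq:div}, the conditional law of $X'_{K_j}$ approaches $\bigotimes_{i\in K_j}p(\cdot|Y_i)$ in probability. All values of this product are bounded below by a positive constant. If $j$ is defective, one of these values violates the conclusion of Step 3. Hence, the probability that $j$ is defective tends to zero.
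\end{proof}

We are ready to state the characterization.

\begin{theorem}\label{th:main}
Let $\bar C$ be positive, or let $C$ be positive and $\bar C$ indecomposable. Then the following are equivalent:
\begin{itemize}
\item[(a)] $C$ simulates $\bar C$ losslessly;
\item[(b)] $C$ is piecewise more useful than $\bar C$;
\item[(c)] some nonempty finite collection of splittings of $\bar C$ matches a collection of packings of $C$;
\item[(d)] $C^{\otimes k}\Sh\bar C^{\otimes\ell}$ for some $k,\ell\ge1$ with $k\,c=\ell\,I(\bar C)$.
\end{itemize}
\end{theorem}

\begin{proof}
\mbox{}
\step{1} \emph{From (a) to a system of local channels.}
By Lemma~\ref{lem:zeros}, $\bar C$ is positive. For each simulation fix a value of $\Omega$ for which both $m-|G|$ and the number of defective indices are $o(n)$. Remove from $G$ all elements of the sets $K_j$ with defective $j$, and shrink all sets $K_j$ accordingly. Still $|G|=m-o(n)$. Removing $i$ amounts to setting $x_i'=X_i$ in \eqref{eq:tilt}, and $\tau_j=C(\cdot|A_j)$ if $K_j$ is empty. So now no index is defective.

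For $i\in G$ and $j\in J_i$, define a positive channel from $\cX$ to the range of $f_{ij}$ by
\[
S_{ij}(z|x)\ \propto\ \Pb(Z_{ij}=z\,|\,\Omega)\cdot e^{z[x]-z[X_i]}.
\]
These channels range over a fixed finite set. If $\beta$ has law $\tau_j(\cdot|x')$, then by Lemma~\ref{lem:ind} the tuple $(f_{ij}(\beta))_{i\in K_j}$ has law $\bigotimes_{i\in K_j}S_{ij}(\cdot|x_i')$. Since every $\tau_j(\cdot|x')$ is a column of $C$, the channel $\bigotimes_{i\in K_j}S_{ij}$ arises from $C$ by deterministic encoding and decoding. In particular,
\begin{equation}\label{eq:j}
\sum_{i\in K_j}I(S_{ij})\le c.
\end{equation}

Next, fix $i\in G$ and feed the same input $x$ into all $S_{ij}$, $j\in J_i$. For an output $z=(z_j)_j$, put $y(z)=v^{-1}(f_{i0}+\sum_jz_j)$. The probability of $z$ is proportional to
\[
\Pb\bigl((Z_{ij})_j=z\,\big|\,\Omega\bigr)\cdot\frac{\bar C(y(z)|x)}{\bar C(y(z)|X_i)}.
\]
By Lemma~\ref{lem:ind}(1), $y(z)$ therefore has law $\bar C(\cdot|x)$. Moreover, the law of $z$ given $y(z)$ does not depend on $x$. So $z$ and $y(z)$ carry the same information about the input, and
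\begin{equation}\label{eq:i}
I(\bar C)\le\sum_{j\in J_i}I(S_{ij}).
\end{equation}
Equality holds if and only if the $z_j$ are independent under the input distribution $\pi$.

\step{2} \emph{Equality in \eqref{eq:i} gives a splitting.}
The map $z\mapsto y(z)$ is onto, since $\bar C$ is positive. It remains to show that it is injective. Put
\[
\lambda_z(x)=\prod_{j\in J_i}\frac{S_{ij}(z_j|x)}{(S_{ij}\pi)(z_j)}.
\]
By independence, $\E_\pi\lambda_z=1$ for every $z$. If $y(z)=y(z')$, then $\lambda_z$ and $\lambda_{z'}$ are proportional, hence equal. Let $w,w'$ arise from $z,z'$ by exchanging the coordinate $j$. Then $\lambda_w\lambda_{w'}=\lambda_z^2$, and
\[
\E_\pi\bigl(\sqrt{\lambda_w}-\sqrt{\lambda_{w'}}\bigr)^2=2-2\,\E_\pi\lambda_z=0.
\]
So $\lambda_w=\lambda_{w'}=\lambda_z$. Hence, the rows $z_j$ and $z_j'$ of $S_{ij}$ are proportional. As $z_j,z_j'\in V$, they are equal. Since $j$ was arbitrary, $z=z'$.

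\step{3} (a) $\Rightarrow$ (b).
Summing \eqref{eq:i} and \eqref{eq:j}, we obtain
\[
|G|\,I(\bar C)\le\sum_{i\in G}\sum_{j\in J_i}I(S_{ij})\le nc=|G|\,I(\bar C)+o(n).
\]
The gaps in \eqref{eq:i} and \eqref{eq:j} range over a fixed finite set, so all but $o(n)$ of them vanish. By Step 2, the list $(S_{ij})_{j\in J_i}$ is a splitting for all but $o(n)$ indices $i$. Since the $J_i$ have bounded size, the list $(S_{ij})_{i\in K_j}$ is a packing for all but $o(n)$ indices $j$. These splittings and packings consist of the same pieces, up to $o(n)$ exceptions. For every utility $u$ it follows that
\[
m\cdot\min_su(s)\le n\cdot\max_pu(p)+o(n).
\]
Letting $m/n\to c/I(\bar C)$ proves (b).

\step{4} (b) $\Rightarrow$ (c).
Regard splittings and packings as integer vectors counting their pieces. By (b), the polytopes spanned by the vectors $s/I(\bar C)$ and by the vectors $p/c$ cannot be strictly separated. So they intersect, and the system
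\begin{equation}\label{eq:lp}
\sum_s\alpha_s\,s=\sum_p\beta_p\,p,\qquad\sum_s\alpha_s=1,\qquad\alpha,\beta\ge0
\end{equation}
is solvable. Its coefficients are integers, so it has a rational solution. Clearing denominators gives (c).

\step{5} (c) $\Rightarrow$ (d) $\Rightarrow$ (a).
The first implication is Proposition~\ref{prop:suff}. For the second, repeat the exact simulation on disjoint blocks.
\end{proof}

\section{Consequences}

Throughout this section, Assumption~\ref{as} is in force.

\begin{corollary}[Rationality]\label{cor:rat}
If $C$ simulates $\bar C$ losslessly, then $c/I(\bar C)$ is rational and $\pi$ achieves the capacity of $\bar C$.
\end{corollary}

\begin{proof}
By (d), the ratio is $\ell/k$, and the capacity of $\bar C$ is at most $kc/\ell=I(\bar C)$.
\end{proof}

\begin{corollary}[Decidability]
There is an algorithm which, given rational $C,\bar C,\pi$ satisfying Assumption~\ref{as}, decides whether $C$ simulates $\bar C$ losslessly.
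\end{corollary}

\begin{proof}
Enumerate the splittings. Their pieces are rational. Enumerate the lists of at most $\log_2|\cB|$ pieces, together with the $0$--$1$ matrices $M,N$ which realize them. To test \eqref{eq:pack}, put $q=C\cdot N\cdot\pi^{\otimes t}$. By the optimality conditions for capacity, \eqref{eq:pack} holds if and only if
\[
D\bigl(C(\cdot|a)\,\big\|\,q\bigr)\le I(S_1)+\dots+I(S_t)\qquad\text{for all }a\in\cA.
\]
When finite, both sides are rational combinations of logarithms of rational numbers, so they can be compared exactly. Finally, solve \eqref{eq:lp}.
\end{proof}

If $C$ has linearly independent columns, its capacity-achieving input distribution is unique. Let $C_*$ arise from $C$ by deleting the unused columns, deleting zero rows, and merging proportional rows. We write $\cong$ for equality up to permutations of rows and columns.

\begin{corollary}[Independent columns]\label{cor:inj}
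Let the columns of $C$ be linearly independent, and let those of $\bar C$ be distinct. Then $C$ simulates $\bar C$ losslessly if and only if $\pi$ achieves the capacity of $\bar C$ and
\[
C_*^{\otimes k}\cong\bar C^{\otimes\ell}\qquad\text{for some }k,\ell\ge1.
\]
If moreover $c=I(\bar C)$, then lossless simulation, $C\Sh\bar C$, and $C_*\cong\bar C$ are equivalent.
\end{corollary}

\begin{proof}
The stated condition implies (d). Conversely, assume (d). Then $\pi$ is optimal by Corollary~\ref{cor:rat}. Apply Lemma~\ref{lem:exact} to $W=C^{\otimes k}$. Its optimal input distribution is unique, hence a product, so $\varphi$ maps onto the input alphabet of $C_*^{\otimes k}$. It is injective, because $\bar C^{\otimes\ell}$ has distinct columns. As $\bar C^{\otimes\ell}$ has no proportional rows, the identity in Lemma~\ref{lem:exact} shows that $M$ merges exactly those rows which are proportional on the range of $\varphi$. Thus $C_*^{\otimes k}\cong\bar C^{\otimes\ell}$.

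If $c=I(\bar C)$, then $k=\ell$, and both matrices have the same size $r\times s$. We take $k$-th roots by the counting method of \citet{lovasz}. For a nonnegative matrix $P$, consider the multiset of all $r\times s$ matrices obtained by selecting rows and columns of $P$ in any order, with repetition. The sum of a monomial in the entries over this multiset is nonnegative, and is multiplicative under tensor products of $P$. So these sums agree for $C_*$ and $\bar C$, and hence the two multisets agree. Thus $\bar C$ is a selection from $C_*$. Its rows and columns are distinct, so $C_*\cong\bar C$. This implies $C\Sh\bar C$, which implies (d).
\end{proof}

\begin{example}[Binary inputs]
If both channels have two input letters, Corollary~\ref{cor:inj} forces $k=\ell$, and hence $C_*\cong\bar C$. In particular, take a binary erasure channel with erasure probability in $(0,1)$ and a binary symmetric channel with crossover probability in $(0,\frac12)$. Neither simulates the other losslessly, whatever the parameters. \qed
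\end{example}

\begin{example}[Irreversibility]
In Example~\ref{ex:two}, $C$ simulates $\bar C$ losslessly at rate one, although $C\Sh\bar C$ fails. So linear independence cannot be dropped from Corollary~\ref{cor:inj}. The columns of $\bar C$ are linearly independent, and $9^k\ne18^\ell$. Hence, $\bar C$ does not simulate $C$, with uniform input, losslessly. A lossless simulation therefore need not be reversible. \qed
\end{example}

\begin{remark}[Amount of shared randomness]
If the conditions of Theorem~\ref{th:main} fail, then the rate $c/I(\bar C)$ requires a linear amount of shared randomness. Indeed, suppose that a uniform seed of $r$ nats per target letter suffices. The encoder can draw the seed itself and transmit it with $r/c+o(1)$ further channel uses per target letter. This gives $r\ge c/R_S(C,\bar C)-I(\bar C)>0$. \qed
\end{remark}

\begin{remark}[Open cases]
Theorem~\ref{th:main} does not give the value of $R_S(C,\bar C)$ when it is below $c/I(\bar C)$. By Example~\ref{ex:dec}, the equivalence \eqref{eq:main} can fail for decomposable targets. We do not know whether it holds for indecomposable targets when both channels have zero entries. In that case the log-likelihood vectors $v(y)$ are not all finite, and the tilting \eqref{eq:tilt} cannot reach outputs outside the support of the frozen codeword. \qed
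\end{remark}

\end{document}
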